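# The Limits of Learning to Schedule Ordered Tasks with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. obtained $O(T^{3/4})$ regret for maximizing a reward-to-cost ratio over $T$ tasks, treating the number $S$ of task types and the number $K$ of decisions as constants. We ask how far this guarantee can be improved when $S$ and $K$ are large but the system is *ordered*: stronger decisions earn more and cost more, while harder tasks earn less and cost more. We determine the minimax regret up to logarithmic factors for all $S,K,T$, with each order either known or hidden.

If $S,K\ge T^{1/4}$, every algorithm has regret $\Omega(T^{3/4})$, even when it knows both orders and the arrival distribution. Regret $\widetilde O(T^{3/4}+\sqrt{ST})$ is attainable from the order of the decisions alone. Thus a hidden order of the types is almost as useful as a known one. A hidden order of the decisions, in contrast, does not improve the rate at all. Finally, an unbounded factor in $K$ is necessary when rewards and costs are both unknown, and disappears when either is given.

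## 1 Introduction

A cloud server chooses how long to train each model, and a crowdsourcing platform chooses how skilled a worker to hire for each job. Xu et al. [1] model these problems as maximizing total reward divided by total cost, with unknown rewards, costs and arrival probabilities. Their algorithm DOL-RM has regret $O(T^{3/4})$. It estimates every type–decision pair separately, and its analysis assumes that every pair has been tried. The guarantee therefore says nothing once $SK$ is comparable to $T$.

Both applications suggest structure that could remove this restriction. Longer training and better workers raise both quality and cost, and some tasks are harder than others. Two obstacles stand in the way of using it.

The first is that order does not imply smoothness. Reward may jump at one decision and cost at the next, leaving a single good decision. The second is that the controller rarely knows which tasks are harder, and even adjacent types can need different decisions. In Table 1, rewards increase along rows and decrease down columns, yet under uniform arrivals the optimal decision alternates.

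**Table 1: (Reward, Cost) in an Ordered Toy System.**

| Type | Short training | Long training | Optimal decision |
|---|---|---|---|
| Easy | (0.7, 1) | (0.7, 1.2) | short |
| Medium | (0.5, 1) | (0.7, 1.2) | long |
| Hard | (0.5, 1) | (0.5, 1.2) | short |

Our contributions are as follows.

**• Lower Bounds.** We show that the exponent $3/4$ cannot be improved for large ordered systems. We also prove the lower bounds for hidden orders in Table 2.

**• Algorithm Design.** We match these bounds by *double-optimistic probing and sharing* (DOPS). Types pass successful decisions to one another without ever being sorted.

**• Double Uncertainty.** In the $T^{3/4}$ regime, not knowing both rewards and costs forces a further factor $(\log K)^{1/4}$ for large $K$. Knowing either one removes it.

**Table 2: Minimax Regret, up to Logarithmic Factors and Capped at $T$.**

| Decision order | Type order known | Type order hidden |
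|---|---|---|
| Known | $\min\{\sqrt{SKT},\ \min(S,K)^{1/3}T^{2/3},\ T^{3/4}\}$ | add $\sqrt{ST}$ |
| Hidden | $\min\{\sqrt{SKT},\ K^{1/3}T^{2/3}\}$ | add $\sqrt{ST}$ |

For example, when $S=K=\sqrt T$, the usual tabular rate $\sqrt{SKT}$ is linear. The optimal regret is $T^{3/4}$ if the decision order is known and $T^{5/6}$ if it is hidden, whether or not the type order is known.

### 1.1 Related Work

**Online Task Scheduling.** Neely [2] obtains $O(\sqrt T)$ regret when rewards and costs are revealed before each decision. György et al. [3] obtain instance-dependent logarithmic regret for a fixed table. Boursier et al. [4] study accept-or-reject decisions. Wei et al. [5] obtain $\widetilde O(\sqrt T)$ regret with observed latencies and a factor depending on the dimension of the reward class. Faster rates than $T^{3/4}$ are thus known for fixed small systems. Our lower bound concerns systems that grow with $T$, and does not assert that DOL-RM is optimal.

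**Structured Bandits.** The exponents $2/3$ and $3/4$ occur in posted pricing [6] and Lipschitz contextual bandits [7, 8]. Our basic hard instance is a monotone version of the grids used there, analyzed by the averaging argument of [9]. The Lipschitz algorithms require a known metric in which payoffs are smooth, which is unavailable here. Locating one jump is noisy binary search [10, 11].

Hidden orders of workers and tasks appear in the permutation model of crowd labeling [12] and in active ranking [13], where the goals are estimation and ranking. Lee et al. [14] obtain regret additive in $S$ and $K$ when the table has few distinct rows. In our model all rows may differ. To our knowledge, the hidden-order rates and the cost of double uncertainty are new.

Our algorithm borrows the confidence bounds of [1], Dinkelbach's price update [15], and the random-pivot argument of quickselect [16].

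## 2 System Model

Let $S\ge1$, $K\ge2$ and $T\ge4$. Types $S_t\in[S]$ arrive independently from an unknown distribution $p$. After seeing $S_t$, the controller selects $a_t\in[K]$ and observes $(R_t,C_t)\in[0,1]\times[1,2]$. This pair is a fresh draw from a law determined by $(S_t,a_t)$, with means $r(S_t,a_t)$ and $c(S_t,a_t)$. Such feedback satisfies the assumptions of [1].

**Ordered Systems:** A system is *ordered* if it admits two total orders.

- A *decision order*, along which $r(s,\cdot)$ and $c(s,\cdot)$ are nondecreasing for every $s$.
- A *type order*, from easy to hard, along which $r(\cdot,a)$ is nonincreasing and $c(\cdot,a)$ is nondecreasing for every $a$.

An order is *known* if it is given to the controller, and *hidden* otherwise.

**Reward-to-Cost Ratio Maximization:** For a policy $\pi:[S]\to[K]$, let $r(\pi)$ and $c(\pi)$ be its mean reward and cost under $p$. Put $\rho(\pi)=r(\pi)/c(\pi)$ and $\theta^*=\max_\pi\rho(\pi)$. For a *price* $\theta\in[0,1]$, define
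$$g_\theta(s,a)=r(s,a)-\theta c(s,a)\in[-2,1],\qquad V_\theta(s)=\max_a g_\theta(s,a).$$
For each decision, $g_\theta$ is at least as large on an easier type as on a harder one. The definition of $\theta^*$ gives $\sum_s p_sV_{\theta^*}(s)=0$.

## 3 Algorithm Design

DOPS has a *probing module*, which looks for a decision reaching a given level on one type, and a *sharing module*, which offers that decision to other types. Neither uses the type order.

**Parameters:** Let $L=\lceil50\ln T\rceil$ and $W=1+2L^2$. If the decision order is known, set $\Lambda=\lceil\log_2(K+1)\rceil$ and
$$A(\epsilon)=\min\{K,1/\epsilon\},\qquad \gamma(\tau)=\min\Big\{\sqrt{SK/\tau},\ \big(\min(S,K)/\tau\big)^{1/3},\ \tau^{-1/4}\Big\}.$$
If it is hidden, set $\Lambda=1$ and
$$A(\epsilon)=K,\qquad \gamma(\tau)=\min\big\{\sqrt{SK/\tau},\ (K/\tau)^{1/3}\big\}.$$
In both cases, expanding the product of minima shows that
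$$\epsilon^2\tau-\min\{S,1/\epsilon\}A(\epsilon)\quad\text{has the sign of}\quad \epsilon-\gamma(\tau).\tag{1}$$
Let $\psi(\tau)=\sqrt{S/\tau}+\gamma(\tau)$. Then $\psi(\tau)$ is nonincreasing and $\sqrt\tau\,\psi(\tau)$ is nondecreasing.

**Double-Optimistic Probing:** Fix a price $\theta$ and an accuracy $\epsilon\le1$, and let $\ell=\lceil L/\epsilon^2\rceil$. A *trial* applies one decision to successive tasks of one type. After $k$ plays it forms, from its own samples,
$$\hat r=\bar R+\sqrt{L/k},\qquad \check c=\bar C-\sqrt{L/k},$$
and checks an abort rule. It *passes* if it survives $\ell$ checks. A *test at level $v$* is a trial that aborts when $\hat r-\theta\check c<v$.

A *probe at level $v$* works as follows.

- If $A(\epsilon)=K$, test a uniformly random decision at level $v$ and return it if it passes.
- Otherwise, draw $y$ uniformly from $[1,3]$, put $x=v+\theta y$, and repeatedly run a trial on the median remaining decision. If $\hat r<x$, abort and discard that decision and all earlier ones. Else, if $\check c>y$, abort and discard it and all later ones. Return the first decision that passes, if any.

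A probe uses at most $\Lambda$ trials.

**Sharing-Based Decision:** Each type performs a binary search for its value $V_\theta(s)$. Types working at the same level share what they find.

---

**Algorithm 1: DOPS**

Start with any policy $\pi$. For $m=1,2,4,\dots$, run an epoch of $W$ windows, each containing $m$ tasks. Tasks not used in a trial are served by $\pi$. Work unfinished at the end of a window is dropped.

1. **Pricing.** Follow $\pi$ for one window. Let $\theta$ be its total reward divided by its total cost. Let $N_s$ count its tasks of type $s$, and let $\bar g_s$ be their average of $R-\theta C$.

2. **Grouping.** A type with $N_s<12L$ is *rare*. Every other type gets a budget $n$, the largest power of two not exceeding $N_s/8$. Types with equal budgets form a *group*. For a group of size $\sigma$, set
$$\tau=\frac{\sigma n}{4\Lambda L},\qquad \epsilon=\psi(\tau),\qquad b=\Big\lceil\frac{\epsilon^2\tau}{\sigma}\Big\rceil.$$
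The group is *active* if $\epsilon\le1$.

3. **Search.** Set $\pi'=\pi$, and give each type in an active group the interval $[-2,1]$. Perform $L$ stages. In a stage, types with the same group and interval form a *team*, whose level $v$ is the midpoint of the interval. To *promote* $s$ with $a$ is to set $\pi'(s)=a$, keep the upper half of its interval, and retire it for the stage. All teams proceed in parallel:
   - Promote $s$ with $\pi(s)$ if $\bar g_s\ge v$.
   - Run $L$ rounds of two windows each. In the first window, each remaining type makes $b$ probes at level $v$ and is promoted with a returned decision, if there is one. If any types were just promoted, choose one uniformly as *leader*. In the second window, each remaining type tests the leader's decision at level $v-4\epsilon$, and is promoted with it if it passes.
   - Types still remaining keep the lower half of their intervals.

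4. **Update.** Set $\pi\leftarrow\pi'$.

---

## 4 Theoretical Results

**Regret & Convergence Gap:** As in [1], define
$$Gap(T)=\theta^*-\frac{\sum_t\mathbb E R_t}{\sum_t\mathbb E C_t},\qquad \mathcal R(T)=T\cdot Gap(T).$$
Let $\Delta(s,a)=V_{\theta^*}(s)-g_{\theta^*}(s,a)\in[0,2]$. Then $\mathbb E\sum_t\Delta(S_t,a_t)=Gap(T)\sum_t\mathbb EC_t$, so
$$0\le\mathcal R(T)\le\mathbb E\sum_{t=1}^T\Delta(S_t,a_t)\le2\mathcal R(T).\tag{2}$$
Write $\mathcal R^*$ for the minimax regret of randomized algorithms over all ordered systems and arrival distributions. All implicit constants below are absolute.

**Theorem 1.** *Let the decision order be known or hidden, with $\gamma,\psi,\Lambda$ defined accordingly. Put $\Gamma=\gamma$ if the type order is known and $\Gamma=\psi$ if it is hidden. Then*
$$\Omega\big(T\min\{1,\Gamma(T)\}\big)\ \le\ \mathcal R^*\ \le\ O\big((\log T)^{7/2}\,T\,\Gamma(T/\Lambda)\big).$$
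*The lower bounds hold even if $p$ is known. The upper bounds for a hidden decision order hold even if no decision order exists.*

**Theorem 2.** *Let the decision order be known. If $K\ge T^4$, then even with $p$ and the type order known,*
$$\mathcal R^*=\Omega\Big(\min\big\{T,\ (S\ln K)^{1/3}T^{2/3},\ (\ln K)^{1/4}T^{3/4}\big\}\Big).$$
*If instead either $r$ or $c$ is given, regret $O((\log T)^{7/2}T\psi(T))$ is attainable for every $K$, without $p$ or the type order.*

By Theorem 1, the powers of $\ln K$ in Theorem 2 are optimal. With a single type and $K\to\infty$, either uncertainty alone permits regret $\widetilde O(T^{2/3})$, whereas the two together force linear regret.

### 4.1 Proof of Theorems 1 and 2

We use three lemmas.

**Lemma 1.** *For every algorithm that knows $p$, the worst-case gap is:*

*(a) $\Omega(\min\{1,\gamma(T)\})$ if both orders are known;*

*(b) $\Omega(\min\{1,\gamma(T)\})$, with the hidden-order $\gamma$, if only the type order is known;*

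*(c) $\Omega(\min\{1,\gamma(T/\ln K)\})$ if both orders are known and $K\ge T^4$;*

*(d) $\Omega(\min\{1,\sqrt{S/T}\})$ if only the decision order is known.*

**Lemma 2.** *Suppose $S,W\le T$, and complete every epoch that begins by task $T$. With probability $1-O(1/T)$, each such epoch satisfies the following, where $\delta=L^2\psi(m/(4\Lambda L))$:*

*(i) $|\theta-\rho(\pi)|=O(\delta)$;*

*(ii) $\sum_sp_s[V_\theta(s)-g_\theta(s,\pi'(s))]=O(\delta)$;*

*(iii) $\sum_t[g_\theta(S_t,\pi(S_t))-g_\theta(S_t,a_t)]=O(Wm\delta)$, summing over the epoch.*

*If the decision order and either $r$ or $c$ are given, a modified probe gives the same conclusions with $\Lambda=1$.*

**Lemma 3.** *The upper bound of Theorem 1 for a hidden type order implies the one for a known type order.*

Lemma 1 gives all the lower bounds, since hiding an order cannot help. By Lemma 3, it remains to bound the regret of DOPS. The bound is trivial if $S>T$ or $W>T$, so we may apply Lemma 2.

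Let $D(\pi)=\theta^*-\rho(\pi)$, and let $\pi^*$ be optimal. By (ii),
$$r(\pi')-\theta c(\pi')\ge r(\pi^*)-\theta c(\pi^*)-O(\delta).$$
Using (i) to replace $\theta$ by $\rho(\pi)$ gives
$$c(\pi')\big(\rho(\pi')-\rho(\pi)\big)\ge c(\pi^*)D(\pi)-O(\delta).$$
Costs lie in $[1,2]$, so $D(\pi')\le D(\pi)/2+O(\delta)$. The quantity $\delta$ starts above $1$ and shrinks by a factor of at most $\sqrt2$ per epoch. By induction, $D(\pi)=O(\delta)$ in every epoch, and hence $|\theta-\theta^*|=O(\delta)$.

For each task,
$$\Delta(S_t,a_t)\le\Delta(S_t,\pi(S_t))+g_\theta(S_t,\pi(S_t))-g_\theta(S_t,a_t)+|\theta-\theta^*|.$$
Given the history before the epoch, the first term has mean $c(\pi)D(\pi)$. By (iii), the epoch contributes $O(Wm\delta)$ to (2), and the failure event contributes $O(1)$ in total. Every epoch has $Wm\le2T$, and $\sqrt m\,\delta$ is nondecreasing in $m$. Summing over epochs,
$$\mathcal R(T)=O\Big(TL^2\,\psi\Big(\frac{T}{2\Lambda LW}\Big)\Big)=O\big(L^{7/2}\,T\,\psi(T/\Lambda)\big).\qquad\square$$

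### 4.2 Lower Bound Analysis

We prove Lemma 1. In each case we average over a random instance, so the algorithm may be taken to be deterministic.

**Staircase Instances:** Put $\eta=\min\{1/2,\gamma(T)\}$ in (a) and (b), and $\eta=\min\{1/2,\gamma(T/\ln K)\}$ in (c). Let
$$\epsilon=\eta/144,\qquad u=\min\{S,\lceil1/\eta\rceil\},\qquad o_s=s-(u+1)/2.$$
Types $1,\dots,u$ arrive uniformly. Any other type copies type $u$ and never arrives.

Split the first $dB$ decisions into $d$ consecutive blocks of size $B$, and write $(j,i)$ for the $i$th decision of block $j$. Each type has a staircase $h_s$ and one *bonus decision* $a_s^\star$ lying in a block. Set
$$r(s,a)=\tfrac12+\epsilon\big(h_s(a)+\mathbf 1\{a=a_s^\star\}-o_s\big),\qquad c(s,a)=\tfrac32+3\epsilon\big(h_s(a)+o_s\big).$$
The variables $R$ and $C-1$ are independent Bernoulli. Decisions after the last block have $h_s=d$. The remaining choices depend on the case.

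- **(a)** Take $d=\min\{K,\lceil1/\eta\rceil\}$, $B=1$ and $h_s(j,1)=j-1$. The bonus decisions are independent and uniform.
- **(b)** Take $d=2u$, $B=\lfloor K/d\rfloor$ and $h_s(j,i)=j-1$. The bonus decisions are uniform subject to lying in distinct blocks.
- **(c)** Take $d$ as in (a) and $B=\lfloor K/d\rfloor$. Draw all $z_{s,j}\in[B]$ and $J_s\in[d]$ independently and uniformly. Set $h_s(j,i)=j-1+\mathbf 1\{i>z_{s,j}\}$ and $a_s^\star=(J_s,z_{s,J_s})$.

Construction (b) needs $2u\le K$. If this fails, then $K<2S$ and $K<4/\eta$. From $\eta^3\le K/T$ we get $\eta\le\sqrt2\,T^{-1/4}$ and $\eta\le(2\min(S,K)/T)^{1/3}$. Also $\eta\le\sqrt{SK/T}$, so in this case (b) follows from (a).

All these systems are ordered. On block $j$, both $h_s(a)$ and $h_s(a)+\mathbf 1\{a=a_s^\star\}$ lie in $\{j-1,j\}$, so $1,\dots,u$ is a type order. The natural decision order works in (a) and (c). In (b), each block contains at most one bonus decision, and we place it last in its block.

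Since $u,d\le4/\eta$, all Bernoulli means lie in $[3/8,5/8]$. In this range, two means $x,y$ have KL divergence at most $5(x-y)^2$.

Now $g_{1/3}(s,a)=\epsilon\mathbf 1\{a=a_s^\star\}-2\epsilon o_s$, and the offsets $o_s$ average to zero. Let $f$ be the expected fraction of tasks that receive their bonus decision. Mean costs lie in $[11/8,13/8]$, so the algorithm's ratio is at most $1/3+8\epsilon f/11$, while $\theta^*\ge1/3+8\epsilon/13$. It therefore suffices to show, for all $t$ and $s\le u$, that
$$\Pr(a_t=a_s^\star\mid S_t=s)\le3/4.\tag{3}$$
Indeed, the average gap is then at least $\epsilon(8/13-6/11)\ge\epsilon/15$. To prove (3), condition on $S_t=s$ and on the parameters of the other arriving types.

**Proving (a) and (b):** The bonus decision is now uniform on a set of $M\ge2$ decisions. Here $M=d$ in (a), and $M=(u+1)B\ge K/4$ in (b). By (1), $uM\ge\eta^2T/4$.

Let $P_a$ be the law of the history before task $t$ when the bonus is at $a$. Let $P_0$ be its law when type $s$ has no bonus. If $N_a$ counts earlier plays of $a$ on type $s$, then
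$$\mathrm{KL}(P_0\|P_a)\le5\epsilon^2\,\mathbb E_0N_a,\qquad \sum_a\mathbb E_0N_a\le T/u.$$
Pinsker's and Jensen's inequalities give
$$\frac1M\sum_aP_a(a_t=a)\le\frac1M+\sqrt{\frac{5\epsilon^2T}{2uM}}\le\frac34.$$

**Proving (c):** In this construction the algorithm must locate a block's jump before it can learn whether that block contains the bonus.

Consider three joint laws of the positions $(z_{s,j})_j$ and the history before task $t$. Under $P_j$ we have $J_s=j$. Under $P_0$, type $s$ has no bonus. The law $Q_j$ is like $P_0$, except that $h_s=j-1$ throughout block $j$, so $z_{s,j}$ has no effect.

Let $E_j$ be the event that type $s$ receives decision $(j,z_{s,j})$ at or before task $t$. The laws $P_j$ and $P_0$ agree until this happens, so $P_j(E_j)=P_0(E_j)$. By independence, $Q_j(E_j)\le T/B$.

Let $N_j$ count plays in block $j$ on type $s$ before task $t$. Each contributes at most $5\epsilon^2+5(3\epsilon)^2$ to the divergence. By data processing,
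$$P_0(E_j)\ln(B/T)-\ln2\le\mathrm{KL}(P_0\|Q_j)\le50\epsilon^2\,\mathbb E_0N_j.$$
Since $\eta\ge T^{-1/2}$, we have $d\le T$, and so $B/T\ge K/(2T^2)\ge K^{1/4}\ge4$. By (1), $ud\ge\eta^2T/\ln K$. Hence
$$\frac1d\sum_jP_j(E_j)\le\frac{\ln2+50\epsilon^2T/(ud)}{\ln(B/T)}\le\frac12+\frac{200}{144^2}<\frac34.$$
This proves (3).

**Proving (d):** Let all $S$ types arrive uniformly, and put $\epsilon=\frac14\min\{1,\sqrt{S/T}\}$. Each type is independently easy or hard with equal probability. Decision 1 has means $(1/2,1)$. Every other decision has means $(1/2+\epsilon,1+\epsilon)$ on easy types and $(1/2,1+\epsilon)$ on hard types. Rewards are Bernoulli and costs are deterministic.

The system is ordered and $\theta^*\in[1/2,3/4]$. Choosing decision 1 on an easy type, or another decision on a hard type, therefore has $\Delta\ge\epsilon/4$.

Changing one type from hard to easy changes the law of the history by KL divergence at most $3\epsilon^2T/S\le3/16$. By Pinsker's inequality, each decision is wrong with probability at least $1/4$. Now (2) gives an average gap of at least $\epsilon/32$. $\square$

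### 4.3 Probing and Sharing Analysis

We prove Lemma 2. Within an epoch, write $g=g_\theta$ and $V=V_\theta$, and within a group write $A=A(\epsilon)$.

**Budgets:** An active group has $\epsilon^2\tau\ge S\ge\sigma$. Thus $b\le2\epsilon^2\tau/\sigma$, and also $\ell\le2L/\epsilon^2$. Together with (1), this gives
$$b\Lambda\ell\le n,\qquad \sigma b\ge\min\{S,1/\epsilon\}A.\tag{4}$$
There are at most $L$ groups. Each has $\sigma n\le m$, and $\tau\psi(\tau)$ is increasing, so
$$\sigma n\epsilon\le m\,\psi\big(m/(4\Lambda L)\big)=m\delta/L^2.\tag{5}$$

**Concentration:** The epochs contain at most $4T$ tasks. By the Chernoff and Bernstein bounds, with probability $1-O(1/T)$, the count $N$ of every type $s$ in every window satisfies
$$mp_s/2-L\le N\le2mp_s+2L.$$
On this event a rare type has $p_s\le26L/m$. Every other type has $p_s\le48n/m$ and arrives at least $N_s/4-3L/2\ge n$ times in each window of the epoch. By (4), no work is dropped.

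We may therefore analyze the idealized process in which every trial has its own independent sample stream and always finishes. Call an empirical reward or cost mean of $k$ samples *valid* if it is within $\sqrt{L/k}$ of its expectation. Each is invalid with probability at most $2e^{-2L}$ by Hoeffding's inequality. Hence, with probability $1-O(1/T)$, all means from trials and pricing windows, both overall and by type, are valid.

**Lemma 4.** *Consider a trial with valid estimates, run in a test or probe at level $v\le1$.*

*(a) If it passes, then $g(s,a)\ge v-4\epsilon$. A test with $g(s,a)\ge v$ always passes.*

*(b) If it makes $k$ plays, then $k(v-g(s,a))\le6\ell\epsilon$.*

*Moreover, if $V(s)\ge v+\epsilon$, a probe returns a decision with unconditional probability at least $1/(4A)$.*

*Proof.* Under either abort rule, surviving the $k$th check implies $\hat r-\theta\check c\ge v$. Hence $g(s,a)\ge v-4\sqrt{L/k}$. This and optimism give (a).

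A trial with $k\ge2$ plays survived check $k-1$. Its total shortfall is at most $4k\sqrt{L/(k-1)}\le6\sqrt{\ell L}\le6\ell\epsilon$. For $k=1$ the shortfall is at most $3\le6\ell\epsilon$. This proves (b).

For the last claim, let $a^*$ attain $V(s)$, with means $(r^*,c^*)$. A uniform probe draws $a^*$ with probability $1/K$. A bisecting probe draws $y\in[c^*,c^*+\epsilon]$ with probability $\epsilon/2$. In that case $r^*\ge x$ and $c^*\le y$, so monotonicity ensures that valid estimates never discard $a^*$.

Either favorable draw has probability at least $1/(2A)$. Given the draw, all estimates in the probe are valid with probability at least $1/2$, and then a decision is returned. $\square$

If $c$ is given, let the bisecting probe instead test at level $v$ the last decision with cost at most $y$, if one exists. If $r$ is given, let it draw $x$ uniformly from $[-1,1]$ and test the first decision with reward at least $x$, if one exists. In both cases the decision has $g\ge V(s)-\epsilon$ with probability at least $\epsilon/2$. Thus Lemma 4 holds with a single trial, and the whole analysis applies with $\Lambda=1$.

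Call a type *missed* in a stage if $V(s)\ge v+\epsilon$ but it is not promoted. The next lemma is the only step in the analysis of DOPS that uses the type order.

**Lemma 5.** *Consider a team with $k$ members. The probability that its estimates are valid and more than $5\epsilon\sigma$ of its members are missed is at most $2k(7/8)^L$.*

*Proof.* Condition on the history before the stage. Let $q_s$ be the probability that at least one of the $b$ probes of $s$ returns a decision in a round. It is the same in every round, and different types succeed independently. By Lemma 4, a type with $V(s)\ge v+\epsilon$ has
$$q_s\ge1-e^{-b/(4A)}\ge\tfrac15\min\{1,b/A\}.$$
If $b\ge A$, each such type is missed with probability at most $(4/5)^L$, which suffices.

Suppose $b<A$. Then $\sigma b<SA$, so (4) forces $\sigma b\ge A/\epsilon$. Every missed type therefore has $q_s\ge1/(5\epsilon\sigma)$. Let $Q$ be the sum of $q_s$ over the remaining members. It suffices to show that $Q<1$ after the last round.

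Consider a round with $Q\ge1$. List the remaining members from hardest to easiest. Let $H$ be the shortest initial segment of $q$-weight at least $Q/2$. Writing $X_s$ for the number of successful members other than $s$, Jensen's inequality gives
$$\Pr(\text{leader}\in H)=\sum_{s\in H}q_s\,\mathbb E\frac1{1+X_s}\ge\frac{Q}{2(1+Q)}\ge\frac14.$$
With valid estimates, the leader's decision has value at least $v-4\epsilon$ on the leader, and hence on every easier type. All those types are promoted. If the leader lies in $H$, the remaining types lie in a proper initial segment of $H$, so $Q$ is at least halved.

Let $Z=Q$ while $Q\ge1$ and the estimates so far are valid, and let $Z=0$ otherwise. Initially $Z\le k$. Each round multiplies its conditional expectation by at most $7/8$. Markov's inequality gives $\Pr(Z\ge1)\le k(7/8)^L$ after $L$ rounds. $\square$

**Proving Lemma 2:** Team sizes sum to at most $S\le T$ in each stage, and $(7/8)^L\le T^{-6}$. So with probability $1-O(1/T)$, the concentration events hold and no team misses more than $5\epsilon\sigma$ members. We work on this event.

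For (i), validity gives $|\theta-\rho(\pi)|\le2\sqrt{L/m}=O(\delta)$.

For (ii), consider a type in an active group. Since $N_s\ge\ell$, we have $|\bar g_s-g(s,\pi(s))|\le2\epsilon$. With Lemma 4(a), this shows that every promotion at level $v$ supplies a decision of value at least $v-8\epsilon$.

Let $[\lambda_s,\mu_s]$ be the final interval of $s$. Let $\xi_s$ be the total length discarded in stages where $s$ was missed. Induction over the stages gives
$$g(s,\pi'(s))\ge\lambda_s-8\epsilon,\qquad V(s)\le\mu_s+\epsilon+\xi_s.$$
Also $\mu_s-\lambda_s=3\cdot2^{-L}\le3\epsilon$. In stage $i=0,\dots,L-1$, a group has at most $2^i$ teams, and a miss discards length $3\cdot2^{-i-1}$. Thus $\sum_s\xi_s\le7.5L\epsilon\sigma$, and
$$\sum_{s\text{ in the group}}\big[V(s)-g(s,\pi'(s))\big]=O(L\epsilon\sigma).$$
The same bound is trivial for an inactive group, where $\epsilon>1$.

Using $p_s\le48n/m$ and (5), all groups together contribute $O(\delta)$ to (ii). Rare types have total probability at most $\min\{1,26SL/m\}\le\sqrt{26SL/m}=O(\delta)$. This proves (ii).

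For (iii), a type runs trials only when $\bar g_s<v$, and then $g(s,\pi(s))\le v+2\epsilon$. Its trials have level at least $v-4\epsilon$. By Lemma 4(b), each loses at most $12\ell\epsilon$ relative to $\pi$. By (4), a group loses at most $12\sigma n\epsilon$ per window. Summing (5) over groups and windows proves (iii). $\square$

## 5 Conclusion

For large ordered systems with a known decision order, $T^{3/4}$ is the optimal regret up to logarithmic factors, and it remains attainable with up to $\sqrt T$ types in a hidden order. The two orders play different roles. A good decision for one type certifies a value for every easier type, even when the controller does not know which types those are. The decision order improves the minimax rate only when it is given. We leave open the exact logarithmic factors, including whether the $\sqrt{ST}$ term needs any dependence on $K$.

## A Proof of Lemma 3

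Let $\eta=\gamma(T/\Lambda)\ge T^{-1/2}$. We may assume $\eta\le1$. Serve the first $k=\lceil1/\eta\rceil$ tasks arbitrarily, which adds $O(k)=O(T\eta)$ to (2).

Use their types to cut the known type order into cells. Each observed type is a cell, and so is each maximal interval of unobserved types. The number of cells is
$$S'\le\min\{S,2k+1\}\le5\min\{S,1/\eta\}.$$
Run DOPS on the remaining tasks, treating cells as types. Averaging within cells preserves the type order, and also the decision order if there is one. By (1), $S'\le5\eta^2T/\Lambda$, so the merged system has $\psi(T/\Lambda)=O(\eta)$. The regret against its optimal ratio $\theta'$ is therefore $O(L^{7/2}T\eta)$.

It remains to show $\mathbb E(\theta^*-\theta')=O(\eta)$. Write $V=V_{\theta^*}$, and let $\underline s$ be the hardest type in the cell of $s$. Let $\pi$ give each cell the decision attaining $V$ on its hardest type. By the type order,
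$$\theta^*-\theta'\le\sum_sp_s\Delta(s,\pi(s))\le\sum_sp_s\big[V(s)-V(\underline s)\big].$$

Draw a fresh type $s\sim p$ and fix $v$. If $V(\underline s)<v\le V(s)$, then among this draw and the first $k$ draws, it is the unique hardest one with value at least $v$. By exchangeability, this has probability at most $1/(k+1)$. Integrating over $v\in[-2,1]$ gives $\mathbb E(\theta^*-\theta')\le3/(k+1)\le3\eta$.

Since costs are at most $2$, replacing the benchmark $\theta'$ by $\theta^*$ adds at most $6T\eta$ to (2). $\square$
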